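# A CONVERSE OF WILKS' THEOREM FOR COMPACT SUBMODELS OF A REGULAR FAMILY

Claude

*Autonomous unpublished manuscript*

Maximum likelihood estimation is considered when the parameter of a regular $k$-parameter family is restricted to an arbitrary compact set $\Theta$. Under Pfaff's conditions for quick consistency, $n$ times the mean squared Hellinger error is bounded, and we ask when it converges. The following is proved for all $\theta$ outside a $\sigma$-porous subset of $\Theta$. If this normalized risk, or the mean of the likelihood ratio statistic, has any limit at all, then every tangent set of $\Theta$ at $\theta$ is a linear subspace and Wilks' chi-square theorem holds at $\theta$. If $\Theta$ is Ahlfors regular of dimension $D$, the normalized risk converges almost everywhere if and only if $D$ is an integer and $\Theta$ is rectifiable.

AMS *subject classifications.* Primary, 62F12; secondary, 28A75.

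*Key words and phrases.* Maximum likelihood, Hellinger distance, Wilks' theorem, tangent sets, rectifiability.

**1. Introduction.** Let $\hat\theta_n$ be a maximum likelihood estimator based on $n$ independent observations from a member of $\{P(\theta):\theta\in\Theta\}$, and let $d$ be the Hellinger distance. Under conditions of Wald type and a moment condition, Pfaff (1982, Theorem 3.10) proved

$$P(\theta)^n\{n^{1/2}d(P(\hat\theta_n),P(\theta))>h\}\le e^{-ch^2},\qquad n\in\mathbb N,\quad h\ge h_0. \tag{1.1}$$

His only local geometric requirement is a bound on covering numbers, with an exponent that need not be an integer. Thus (1.1) holds when the parameter of a smooth family is confined to a Cantor set, or to any other compact set. We ask for which sets the statistics

$$T_n=8n\,d(P(\hat\theta_n),P(\theta))^2,\qquad W_n=2\log\sup_{\tau\in\Theta}\prod_{i=1}^n\frac{h_\tau(X_i)}{h_\theta(X_i)} \tag{1.2}$$

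have limits, in mean or in distribution, and which limits occur. Here $h_\tau$ is the density of $P(\tau)$. One might hope for a chi-square theory with a fractional number of degrees of freedom.

We show that there is no such theory for compact submodels of a regular family (Condition 2.1). Outside a $\sigma$-porous subset of $\Theta$, convergence of either of the numerical sequences $E_\theta T_n$ and $E_\theta W_n$ forces the limit to be an integer $D$. It also forces all tangent sets of $\Theta$ at $\theta$ to be $D$-dimensional subspaces, and both statistics to be asymptotically $\chi^2_D$. This is Theorem 3.2. The exceptional set is of first category in $\Theta$, and it is null for every doubling measure with support $\Theta$. For Ahlfors regular sets the result is a statistical characterization of rectifiability (Corollary 4.1).

The classical results go in the opposite direction. Wilks (1938) obtained the chi-square limit for smooth parameter sets. Chernoff (1954) treated sets which are approximated by a cone, and Geyer (1994) developed the corresponding theory of constrained estimation. Drton (2009) applied Chernoff's theorem to the singularities of semi-algebraic models, where limits other than chi-square occur. Our theorem shows that such limits are confined to a $\sigma$-porous set, whatever the compact set $\Theta$ may be. We know of no earlier converse of this kind. Wu and Verdú (2011) observed a related phenomenon for Bayes estimation: with the Cantor prior and Gaussian noise, the normalized risk oscillates as the noise tends to zero.

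The proof leads to the study of closed sets $F\subseteq\mathbb R^k$ which satisfy, for a standard normal vector $Z$ and a constant $D$,

$$E\operatorname{dist}(x+\sigma Z,F)^2=(k-D)\sigma^2,\qquad x\in F,\quad\sigma>0. \tag{1.3}$$

These sets play the part that uniform measures play in the theorem of Preiss (1987) on densities and rectifiability; see also De Lellis (2008). We take from Preiss the general plan, the eigenvalue argument in Section 6.4(a) and the connectedness argument in Section 6.5. The use of analyticity in Lemma 5.2 follows Kirchheim and Preiss (2002). Their theorems do not apply directly, since (1.3) involves no measure on $F$. The main new step is Theorem 5.3, by which a solution of (1.3) that is nearly flat at infinity is flat.

Section 2 contains the assumptions and notation. The statistical results are stated in Sections 3 and 4, and those on (1.3) in Section 5. All proofs are given in Section 6.

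**2. Preliminaries.** Let $U\subseteq\mathbb R^k$ be open, and let $P(\theta)$, $\theta\in U$, have densities $h_\theta$ relative to a $\sigma$-finite measure $\nu$. Put $d(P(\theta),P(\tau))^2=\frac12\int(h_\theta^{1/2}-h_\tau^{1/2})^2d\nu$. The parameter set $\Theta$ is a nonempty compact subset of $U$. The letters $C,c$ denote positive constants which may change from line to line.

2.1. CONDITION.

(a) The map $\theta\mapsto P(\theta)$ is injective, and $\theta\mapsto h_\theta(x)$ is positive and continuous for every $x$. The map $\theta\mapsto h_\theta^{1/2}\in L^2(\nu)$ is continuously differentiable on $U$, with nonsingular Fisher information $I(\theta)$.

(b) For every $\theta\in\Theta$ there is $\kappa\in(0,1)$ with $E_\theta\sup_{\tau\in\Theta}(h_\tau/h_\theta)^\kappa<\infty$.

(c) For every $\theta\in\Theta$ there is $s\ge2$, $s>k$, such that for all $\tau,\tau'\in\Theta$ near $\theta$
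$$E_\theta|\log h_\tau|\le C,\qquad E_\theta|\ell_\tau-\ell_{\tau'}|^s\le C|\tau-\tau'|^s,$$
where $\ell_\tau=\log h_\tau-E_\theta\log h_\tau$.

The condition holds, for example, for every compact subset of the interior of the natural parameter space of a minimal exponential family. By (a), $d$ is comparable to the Euclidean distance on $\Theta$. Hence (c) gives Conditions 3.7 and 3.8 of Pfaff (1982). His Conditions 3.1 and 3.2 follow from (a), (b) and his Lemma 3.5. So (1.1) is available for every estimator whose likelihood is at least a fixed fraction of the maximum.

2.2. DEFINITION. Throughout, $\hat\theta_n$ is a measurable $\Theta$-valued estimator whose likelihood is at least $\gamma_n$ times the maximum over $\Theta$, where $\gamma_n\to1$. With the statistics (1.2) we put
$$r_n(\theta)=E_\theta T_n,\qquad w_n(\theta)=E_\theta W_n.$$

Let $\mathscr K$ be the space of closed subsets of $\mathbb R^k$ containing $0$, with locally uniform convergence of the distance functions. It is compact and metrizable, and invertible linear maps act on it continuously. If $F_j\to F$, then $F$ consists of the limits $x$ of convergent sequences $x_j\in F_j$, and for such sequences $F_j-x_j\to F-x$.

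For $F\in\mathscr K$ put
$$\phi_F(z)=\max_{t\in F}\{\langle z,t\rangle-\tfrac12|t|^2\}=\tfrac12\{|z|^2-\operatorname{dist}(z,F)^2\}.$$
This function is convex, and $0\le\phi_F(z)\le|z|^2/2$. For almost every $z$ the maximizer $p_F(z)$ is unique, and $|p_F(z)|\le2|z|$. With $Z$ standard normal in $\mathbb R^k$, define
$$w(F)=2E\phi_F(Z),\qquad r(F)=E|p_F(Z)|^2,$$
$$\beta(F)=\min_V E|\operatorname{dist}(Z,F)-\operatorname{dist}(Z,V)|,$$
where $V$ runs through all linear subspaces. These three functions are continuous on $\mathscr K$ by dominated convergence, and $\beta(F)=0$ exactly when $F$ is a subspace.

2.3. DEFINITION. Let $\Theta_{\theta,\sigma}=\sigma^{-1}I(\theta)^{1/2}(\Theta-\theta)$. Its limit points in $\mathscr K$ as $\sigma\to0$ are the *tangent sets* of $\Theta$ at $\theta$. Their collection is denoted by $\operatorname{Tan}(\theta)$.

2.4. DEFINITION. For closed $K\subseteq\Theta$, let $N(K)$ be the set of those $\theta\in K$ for which $\operatorname{dist}(\tau,K)=o(|\tau-\theta|)$ fails as $\tau\to\theta$ in $\Theta$. We call a set *$\sigma$-porous* if it is covered by countably many sets $N(K)$.

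The set $N(K)$ lies in the relative boundary of $K$, so it is nowhere dense in $\Theta$. If $\mu$ is a doubling measure with support $\Theta$, no point of $N(K)$ is a $\mu$-density point of $K$. Hence $\mu(N(K))=0$.

2.5. LEMMA. *Assume Condition* 2.1 *and let $\theta\in\Theta$. The sequences $T_n$ and $W_n$ are uniformly integrable under $\theta$. Along every subsequence for which $\Theta_{\theta,n^{-1/2}}\to F$, the pair $(T_n,W_n)$ converges in distribution to $(|p_F(Z)|^2,\,2\phi_F(Z))$. Consequently*
$$r_n(\theta)-r(\Theta_{\theta,n^{-1/2}})\to0,\qquad w_n(\theta)-w(\Theta_{\theta,n^{-1/2}})\to0.$$

PROOF. See Section 6.1.

Since $(n+1)/n\to1$, the sequence $\sigma=n^{-1/2}$ already produces all tangent sets.

**3. Convergence of the risk.** The two means are connected at every point of $\Theta$.

3.1. LEMMA. *Under Condition* 2.1, *for every $\theta\in\Theta$,*
$$w_n(\theta)=\tfrac12n^{1/2}\sum_{j\ge n}j^{-3/2}r_j(\theta)+o(1).$$
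*In particular $\liminf r_n\le\liminf w_n\le\limsup w_n\le\limsup r_n$.*

PROOF. See Section 6.2.

The Gaussian identity behind this lemma is the area formula of Zadik (2026, Proposition 2.3), stopped at a finite noise level. For convex sets see also Pathak and Zhivotovskiy (2026).

3.2. THEOREM. *Assume Condition* 2.1. *There is a $\sigma$-porous set $N\subseteq\Theta$ such that, for each $\theta\in\Theta\setminus N$, the following assertions are equivalent:*

(i) *$r_n(\theta)$ converges.*

(ii) *$w_n(\theta)$ converges.*

(iii) *$T_n$ converges in distribution under $\theta$.*

(iv) *$W_n$ converges in distribution under $\theta$.*

(v) *Every tangent set of $\Theta$ at $\theta$ is a linear subspace.*

*When they hold, these subspaces have a common dimension $D(\theta)$. The limits in* (i) *and* (ii) *are $D(\theta)$, and those in* (iii) *and* (iv) *are $\chi^2_{D(\theta)}$.*

PROOF. See Section 6.6.

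The implication from (i) or (ii) to (v) is stable, uniformly over all models.

3.3. THEOREM. *For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$ and $k$, with the following property. Assume Condition* 2.1, *and let $\theta$ lie outside the set $N$ of Theorem* 3.2. *If the upper and lower limits of $r_n(\theta)$, or those of $w_n(\theta)$, differ by less than $\eta$, then $\beta(F)\le\varepsilon$ for all $F\in\operatorname{Tan}(\theta)$.*

PROOF. See Section 6.5, where $N$ is defined.

3.4. REMARKS.

1. An exceptional set is unavoidable. At an endpoint of an interval both means converge to $\frac12$.
2. Assertion (v) does not require a tangent cone, since the subspace may depend on the sequence of scales.
3. The theorems concern irregular subsets of a regular family. They say nothing about Pfaff's families with Hölder exponent $\alpha(\theta)<1$. The assertions about $T_n$ also do not cover quasi maximum likelihood estimators with a fixed coefficient $\gamma<1$.

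**4. Ahlfors regular parameter sets.** Let $\mathscr H^D$ denote Hausdorff measure, $D>0$. The set $\Theta$ is *Ahlfors regular of dimension $D$* if
$$C^{-1}\rho^D\le\mathscr H^D(\Theta\cap B(\theta,\rho))\le C\rho^D,\qquad\theta\in\Theta,\quad 0<\rho\le1.$$
For integer $D$, a set is *rectifiable* if countably many Lipschitz images of $\mathbb R^D$ cover it up to an $\mathscr H^D$-null set.

4.1. COROLLARY. *Assume Condition* 2.1, *and let $\Theta$ be Ahlfors regular of dimension $D$. Let $\Theta_c$ be the set of points at which $r_n(\theta)$ converges.*

(i) *If $D$ is not an integer, then $\mathscr H^D(\Theta_c)=0$.*

(ii) *If $D$ is an integer, then $\Theta_c$ is rectifiable, and it contains almost all points of every rectifiable Borel subset of $\Theta$. At almost every point of $\Theta_c$ the limit is $D$.*

*The same holds with convergence of $r_n(\theta)$ replaced by any of the assertions* (ii)–(iv) *of Theorem* 3.2, *the limit laws being $\chi_D^2$.*

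PROOF. See Section 6.7.

4.2. EXAMPLE. Let $P(\theta)$ be normal with mean $\theta$ and unit covariance matrix, so that $r_n(\theta)=nE_\theta|\hat\theta_n-\theta|^2+o(1)$. If $\Theta$ is the ternary Cantor set, this bounded sequence diverges at almost every $\theta$. The same is true for the four-corner Cantor set in the plane, which is purely unrectifiable although its dimension is the integer $1$. On a compact piece of a Lipschitz graph over a $D$-dimensional cube, the sequence tends to $D$ almost everywhere.

**5. Balanced sets.**

5.1. DEFINITION. A set $F\in\mathscr K$ is *balanced with constant $D\in\mathbb R$* if $w((F-x)/\sigma)=D$ for all $x\in F$ and $\sigma>0$. This is relation (1.3).

For fixed $D$ the balanced sets form a closed subset of $\mathscr K$, invariant under the maps $F\mapsto(F-x)/\sigma$, $x\in F$. Every $D$-dimensional subspace is balanced with constant $D$.

5.2. LEMMA. *If $F$ is balanced with constant $D$, then $D$ is an integer, and there is $x\in F$ such that $(F-x)/\sigma$ converges to a $D$-dimensional subspace as $\sigma\to0$.*

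PROOF. See Section 6.3.

5.3. THEOREM. *There is $\varepsilon_0>0$, depending only on $k$, such that every balanced set $F$ with $\liminf_{\sigma\to\infty}\beta(F/\sigma)\le\varepsilon_0$ is a linear subspace.*

PROOF. See Section 6.4.

We do not know whether the assumption at infinity can be omitted.

**6. Proofs.**

6.1. PROOF OF LEMMA 2.5. Put $F_n=\Theta_{\theta,n^{-1/2}}$ and use the local parameter $t=n^{1/2}I(\theta)^{1/2}(\tau-\theta)\in F_n$. Let $L_n(t)$ be the log-likelihood ratio of $\tau$ against $\theta$, let $\zeta_n=L_n-E_\theta L_n$, and let $\hat t_n$ correspond to $\hat\theta_n$. We may assume $\gamma_n\ge\frac12$. By (1.1),

$$P(\theta)^n\{|\hat t_n|\ge j\}\le Ce^{-cj^2},\qquad j\ge0. \tag{6.1.1}$$

Hence $T_n$ is uniformly integrable, and $T_n=|\hat t_n|^2+o_P(1)$.

Condition 2.1(c) and the Marcinkiewicz–Zygmund inequality give $E_\theta|\zeta_n(t)-\zeta_n(t')|^s\le C|t-t'|^s$ on $F_n\cap B(0,cn^{1/2})$. Since $s>k$, the fluctuation inequality of Pfaff (1982, Lemma 7.4) gives, for $t_0\in F_n$ and balls within this range,

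$$P(\theta)^n\Big\{\sup_{t\in F_n\cap B(t_0,\rho)}|\zeta_n(t)-\zeta_n(t_0)|>y\Big\}\le C(\rho/y)^s. \tag{6.1.2}$$

As $L_n\le\zeta_n$ and $\zeta_n(0)=0$, the $L^{3/2}$-norm of $\sup_{|t|<j}L_n(t)$ is at most $Cj$ for $j\le cn^{1/2}$. Moreover $0\le W_n\le2L_n(\hat t_n)+2\log2$, and $\|W_n\|_2\le Cn$ by Condition 2.1(b). Split the sample space into the events $j-1\le|\hat t_n|<j$, $j\le cn^{1/2}$, and a remainder of exponentially small probability. Then (6.1.1) and Hölder's inequality show that $W_n$ is bounded in $L^{5/4}$.

By local asymptotic normality (van der Vaart, 1998, Theorem 7.2) there are vectors $Z_n$, converging in distribution to $Z$, such that

$$L_n(t_n)=\langle Z_n,t_n\rangle-\tfrac12|t_n|^2+o_P(1) \tag{6.1.3}$$

for every bounded sequence $t_n\in F_n$. Since $\zeta_n(t_n)$ is bounded in $L^2$, the means $E_\theta L_n(t_n)$ are bounded. So $L_n(t_n)$ is uniformly integrable, and $E_\theta L_n(t_n)+|t_n|^2/2\to0$.

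Cover $F_n\cap B(0,R)$ by $C(R/\rho)^k$ balls of radius $\rho$, apply (6.1.2) to each, and let $\rho\to0$ after $n\to\infty$. As $s>k$, it follows that (6.1.3) holds uniformly on $F_n\cap B(0,R)$.

With (6.1.1) this gives $W_n=2\phi_{F_n}(Z_n)+o_P(1)$, and shows that $\hat t_n$ attains the maximum defining $\phi_{F_n}(Z_n)$ up to $o_P(1)$. If $F_n\to F$, every limit in distribution of $(Z_n,\hat t_n)$ is therefore $(Z,p_F(Z))$. This proves the second assertion. The last one follows from uniform integrability and the compactness of $\mathscr K$. □

6.2. PROOF OF LEMMA 3.1. For $F\in\mathscr K$,
$$\sigma w(F/\sigma)=E\max_{t\in F}\{2\langle Z,t\rangle-|t|^2/\sigma\}.$$
The right side is convex in $1/\sigma$, with derivative $-E|p_F(\sigma Z)|^2$. Its derivative in $\sigma$ is thus $r(F/\sigma)$. Since $0\le w\le k$,
$$w(F/\sigma)=\sigma^{-1}\int_0^\sigma r(F/u)\,du.$$
Take $F=\Theta_{\theta,1}$ and $\sigma=n^{-1/2}$, divide the integral at the points $j^{-1/2}$, and apply Lemma 2.5. □

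6.3. PROOF OF LEMMA 5.2. The functions
$$u_\sigma(x)=E\operatorname{dist}(x+\sigma Z,F)^2-(k-D)\sigma^2$$
are real analytic on $\mathbb R^k$ and vanish on $F$. Letting $\sigma\to0$ shows that $F$ is exactly their common zero set.

Choose an open set $O$ and an analytic submanifold $M\subseteq O$ of least possible dimension with $\emptyset\ne F\cap O\subseteq M$. After shrinking $O$, we may assume that $M$ is connected and covered by one chart.

Suppose that some $u_\sigma$ does not vanish identically on $M$. Let $j\ge1$ be the least order of vanishing of $u_\sigma|_M$ at a point of $F\cap O$, attained at $x_1$. Some partial derivative of order $j-1$ then vanishes on $F\cap O$ and has nonzero gradient at $x_1$. Near $x_1$ the set $F$ lies in a hypersurface of $M$, contrary to minimality.

Hence $F\cap O=M$. At $x\in M$ the sets $(F-x)/\sigma$ converge to the tangent space of $M$, and continuity of $w$ gives $D=\dim M$. □

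6.4. PROOF OF THEOREM 5.3. Let $F$ be balanced with constant $D$, an integer by Lemma 5.2. Equivalently,

$$E\phi_F(x+\sigma Z)=\tfrac12|x|^2+\tfrac12D\sigma^2,\qquad x\in F,\quad\sigma>0. \tag{6.4.1}$$

We shall use three elementary facts.

(F1) If $G\in\mathscr K$ lies in a $D$-dimensional subspace $V$ and $w(G)=D$, then $G=V$. Indeed, $\phi_G\le\phi_V$, and these continuous functions have the same Gaussian mean.

(F2) A pointwise limit on $F$ of linear functions is the restriction of a linear function.

(F3) For fixed $x$ and $\sigma\to\infty$, expansion of the normal likelihood ratio gives
$$Eq(Z+x/\sigma)=Eq(Z)+\frac{E[q(Z)\langle Z,x\rangle]}{\sigma}+\frac{E[q(Z)(\langle Z,x\rangle^2-|x|^2)]}{2\sigma^2}+O\Big(\frac{\|q(Z)\|_2}{\sigma^3}\Big).$$

*(a) The set $F$ lies within a bounded distance of a subspace.* For $G\in\mathscr K$ let
$$A(G)=E[\phi_G(Z)(ZZ^T-\mathrm{Id})].$$
This is the Hessian at $0$ of the convex function $x\mapsto E\phi_G(x+Z)$, so it is positive semidefinite. It depends continuously on $G$, and for a subspace it is the orthogonal projection. Its trace is the derivative of $E\phi_G(\sigma Z)$ at $\sigma=1$, which equals $D$ if $G$ is balanced with constant $D$.

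By compactness we can fix $\varepsilon_0$ so that $\beta(G)\le\varepsilon_0$ implies the following. There is an integer $m$ with $|\operatorname{tr}A(G)-m|<1$, and every unit eigenvector belonging to one of the $m$ largest eigenvalues of $A(G)$ is within $1/(2k)$ of $G$.

Choose a sequence $\sigma\to\infty$ along which $F/\sigma\to G$ with $\beta(G)\le\varepsilon_0$. All limits below are taken along this sequence or a subsequence. The set $G$ is balanced with constant $D$, so $A=A(G)$ has trace $D$, and $m=D$.

Apply (F3) to $q(z)=\phi_F(\sigma z)=\sigma^2\phi_{F/\sigma}(z)$. By (6.4.1) and (F2), there is a vector $a$ with

$$|x|^2-\langle Ax,x\rangle=2\langle a,x\rangle,\qquad x\in F. \tag{6.4.2}$$

Rescaling gives $\langle Ax,x\rangle=|x|^2$ on $G$.

Let $\alpha_1\ge\dots\ge\alpha_k\ge0$ be the eigenvalues of $A$. Suppose that $D\ge1$ and $\alpha_D=1-\delta<1$. The trace condition gives $\alpha_1-1\le(D-1)\delta$. At a point $x\in G$ within $1/(2k)$ of the $D$th unit eigenvector,
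$$\langle Ax,x\rangle-|x|^2\le\frac{(D-1)\delta}{4k^2}-\delta\Big(1-\frac1{2k}\Big)^2<0,$$
which is impossible. Thus $\alpha_D\ge1$ if $D\ge1$. In all cases the trace condition now shows that $A$ is the orthogonal projection onto a $D$-dimensional subspace $V$. Then $G\subseteq V$, and $G=V$ by (F1).

Write $x=x_V+x_\perp$ with $x_V\in V$ and $x_\perp\in V^\perp$. By (6.4.2), $\langle a,x\rangle=|x_\perp|^2/2\ge0$ on $F$. Hence $\langle a,x\rangle\ge0$ on $G=V$, so $a\in V^\perp$. Therefore $|x_\perp|\le M:=2|a|$ on $F$.

*(b) Gaps and oscillation.* The projection of $F$ onto $V$ is closed. For $v\in V$ let $g(v)$ be the distance from $v$ to this projection. Choose $t(v)\in F$ measurably with $|t(v)_V-v|=g(v)$.

The function $g$ is bounded. Otherwise take $g(v_j)\to\infty$. A limit point of $(F-t(v_j))/g(v_j)$ is balanced and contained in $V$, but it is at distance at least $1$ from some unit vector of $V$. This contradicts (F1). Fix $L>0$ with $g\le L$.

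Define
$$\Psi_\sigma(z)=\frac{\phi_F(\sigma z)-\frac12\sigma^2|z_V|^2}{\sigma}=\max_{t\in F}\Big\{\langle z_\perp,t_\perp\rangle-\frac{|t_\perp|^2+|t_V-\sigma z_V|^2}{2\sigma}\Big\}.$$
By (6.4.1),

$$\sigma E\Psi_\sigma(Z+x/\sigma)=\tfrac12|x_\perp|^2\quad(x\in F),\qquad\text{in particular }E\Psi_\sigma(Z)=0. \tag{6.4.3}$$

For $\ell\ge L$ let $\omega_\ell(v)$ be the diameter of $\{t_\perp:t\in F,\ |t_V-v|\le\ell\}$. Restrict the maximum in $\Psi_\sigma$ to $|t_V-\sigma z_V|\le\ell$, and integrate first over $Z_\perp$. Since $E\max(\langle Z,y\rangle,\langle Z,y'\rangle)=|y-y'|/\sqrt{2\pi}$, relation (6.4.3) yields

$$E\,\omega_\ell(\sigma Z_V)\le\sqrt{2\pi}\,\frac{M^2+\ell^2}{2\sigma}. \tag{6.4.4}$$

For each $\varepsilon>0$ there is $\ell\ge L$ such that $\omega_\ell(v)\le1/\ell$ implies $g(v)\le\varepsilon$. Otherwise there are $v_j$ with $\omega_j(v_j)\le1/j$ and $g(v_j)>\varepsilon$. A limit point of $F-t(v_j)$ is then a balanced proper subset of $V$, again contradicting (F1). With (6.4.4) we obtain

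$$g(\sigma Z_V)\to0\quad\text{in probability}. \tag{6.4.5}$$

*(c) A limit function.* Put $f_\sigma(v)=t(\sigma v)_\perp$, so that $|f_\sigma|\le M$. If $|v-v'|\le L$, then $|t(v)_\perp-t(v')_\perp|\le\omega_{2L}(v)$. Divide a translation by $e\in V$, $|e|\le1$, into $\lceil\sigma|e|/L\rceil$ equal steps and use (6.4.4). For each $R$ this gives
$$\int_{|v|\le R}|f_\sigma(v+e)-f_\sigma(v)|\,dv\le C_R(|e|+1/\sigma).$$
By the Kolmogorov–Riesz criterion, a subsequence of $f_\sigma$ converges locally in $L^1$ to a bounded function $f:V\to V^\perp$. It then converges also in $L^2$ of the Gaussian measure on $V$.

Testing the maximum with $t(\sigma z_V)$ gives
$$\langle z_\perp,f_\sigma(z_V)\rangle-\frac{M^2+L^2}{2\sigma}\le\Psi_\sigma(z)\le M|z_\perp|.$$
Both $\Psi_\sigma(Z)$ and $\langle Z_\perp,f_\sigma(Z_V)\rangle$ have mean zero, so their difference tends to zero in $L^1$. The displayed bounds then give

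$$\Psi_\sigma(Z)\to\langle Z_\perp,f(Z_V)\rangle\quad\text{in }L^2. \tag{6.4.6}$$

*(d) The first two Hermite coefficients of $f$.* Put
$$b=Ef(Z_V),\qquad B=E[f(Z_V)Z_V^T],\qquad b_\sigma=E[\Psi_\sigma(Z)Z].$$
By (6.4.6), $b_\sigma\to b$. Apply (F3) to $q=\sigma\Psi_\sigma$. From (6.4.3) and (6.4.6), for each $x\in F$,
$$\tfrac12|x_\perp|^2=\langle b_\sigma,x\rangle+\sigma^{-1}\{\langle x_\perp,Bx_V\rangle+o(1)\}.$$
The leading terms show that $|x_\perp|^2=2\langle b,x_\perp\rangle$ on $F$. Substituting $x=t(\sigma Z_V)$ and passing to the limit, we get

$$E|f(Z_V)|^2=2|b|^2. \tag{6.4.7}$$

The next terms show that $\langle\sigma(b-b_\sigma),x\rangle\to\langle x_\perp,Bx_V\rangle$ on $F$. By (F2) there is a vector $a'$ with $\langle x_\perp,Bx_V\rangle=\langle a',x\rangle$ on $F$. Substitute $x=t(\sigma Z_V)$, divide by $\sigma$ and take expectations. Since $t(\sigma Z_V)-\sigma Z_V$ is bounded, the right side tends to $0$ and the left side to $\operatorname{tr}(B^TB)$. Hence

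$$B=0. \tag{6.4.8}$$

*(e) An energy inequality.* Let $\xi$ be a smooth compactly supported function on $V$ whose values are linear maps from $V$ to $V^\perp$. With an orthonormal basis $(e_i)$ of $V$, put
$$\xi^*(v)=\xi(v)v-\sum_i\partial_i\xi(v)e_i,\qquad Z'=Z_V+\sigma^{-1}\xi(Z_V)^TZ_\perp.$$
Testing the maximum with $t(\sigma Z')$ gives

$$\sigma\Psi_\sigma(Z)\ge\sigma\langle Z_\perp,f_\sigma(Z')\rangle-\tfrac12|f_\sigma(Z')|^2-\tfrac12\big(|\xi(Z_V)^TZ_\perp|+g(\sigma Z')\big)^2. \tag{6.4.9}$$

Condition on $Z_\perp=y$, where $|y|\le\sigma^{1/2}$. For large $\sigma$ the map $v\mapsto v+\sigma^{-1}\xi(v)^Ty$ is a diffeomorphism which equals the identity outside a fixed compact set. By change of variables, $Z'$ has the density
$$1+\sigma^{-1}\langle y,\xi^*(v)\rangle+O(|y|^2/\sigma^2)$$
relative to the law of $Z_V$, uniformly in $v$. The event $|Z_\perp|>\sigma^{1/2}$ has exponentially small probability. Therefore
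$$\sigma E\langle Z_\perp,f_\sigma(Z')\rangle\to E\langle f,\xi^*\rangle,\qquad E|f_\sigma(Z')|^2\to E|f|^2,$$
where functions on $V$ are evaluated at $Z_V$. By (6.4.5), the bounded variable $g(\sigma Z')$ tends to zero in probability. Taking expectations in (6.4.9) and using (6.4.3), we obtain

$$2E\langle f,\xi^*\rangle-E\|\xi\|^2\le E|f|^2, \tag{6.4.10}$$

with the Hilbert–Schmidt norm. By smooth truncation, (6.4.10) extends to polynomial $\xi$.

*(f) Conclusion.* Let $f=\sum_{j\ge0}f_{[j]}$ be the Hermite expansion of $f$, and put $c_j=E|f_{[j]}|^2$. Take for $\xi$ the Jacobian of $\sum_{j\le J}f_{[j]}$. Then $\xi^*=\sum_{j\le J}jf_{[j]}$ and $E\|\xi\|^2=\sum_{j\le J}jc_j$. Letting $J\to\infty$ in (6.4.10) gives
$$\sum_{j\ge1}jc_j\le E|f|^2.$$
Since $c_0=|b|^2$, relation (6.4.7) says that $E|f|^2=2\sum_{j\ge1}c_j$. By (6.4.8), $c_1=0$. Hence
$$\sum_{j\ge3}(j-2)c_j\le0.$$
So $f$ is a polynomial. Being bounded, it is the constant $b$, and (6.4.7) forces $b=0$. Thus $x_\perp=0$ on $F$, and $F=V$ by (F1). □

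6.5. PROOF OF THEOREM 3.3. For $\Phi\in\{w,\beta\}$, rationals $a<b$ and $j\in\mathbb N$, the set
$$K=\{\tau\in\Theta:a\le\Phi(\Theta_{\tau,\sigma})\le b\ \text{ for all }\sigma\le1/j\}$$
is closed. Let $N$ be the union of the countably many corresponding sets $N(K)$. We claim that for $\theta\notin N$, $F\in\operatorname{Tan}(\theta)$, $x\in F$ and $\lambda>0$,

$$\liminf_{\sigma\to0}\Phi(\Theta_{\theta,\sigma})\le\Phi((F-x)/\lambda)\le\limsup_{\sigma\to0}\Phi(\Theta_{\theta,\sigma}). \tag{6.5.1}$$

Choose $a$ below the left side and $b$ above the right side. Then $\theta\in K$ for some $j$. Write $F=\lim\Theta_{\theta,\sigma_i}$ and $x=\lim\sigma_i^{-1}I(\theta)^{1/2}(\tau_i-\theta)$ with $\tau_i\in\Theta$. Since $\theta\notin N(K)$, we may take $\tau_i\in K$. By continuity of $I$, the sets $\Theta_{\tau_i,\lambda\sigma_i}$ converge to $(F-x)/\lambda$. So $a\le\Phi((F-x)/\lambda)\le b$, which proves the claim.

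By Lemma 3.1 it suffices to prove the theorem for $w_n$. Suppose that it fails for some $\varepsilon$; we may assume $\varepsilon\le\varepsilon_0$. Then there is a sequence of models with $k$ parameters and non-exceptional points $\theta_i$, whose rescaled parameter sets we denote by $S_{i,\sigma}$, with two properties. First, by Lemma 2.5, the upper and lower limits of $w(S_{i,\sigma})$ as $\sigma\to0$ differ by an amount tending to zero with $i$. Second, $\limsup_{\sigma\to0}\beta(S_{i,\sigma})>\varepsilon$.

Passing to a subsequence, assume
$$\liminf_{\sigma\to0}w(S_{i,\sigma})\to D,\qquad \delta_i:=\liminf_{\sigma\to0}\beta(S_{i,\sigma})\to\delta.$$
By (6.5.1), every limit point $F$ of a sequence $F_i\in\operatorname{Tan}(\theta_i)$ is balanced with constant $D$, and satisfies $\beta((F-x)/\lambda)\ge\delta$ for all $x\in F$, $\lambda>0$. Lemma 5.2 gives $\delta=0$.

Fix $i$ with $\delta_i<\varepsilon$. Choose $\rho_j\to0$ with $\beta(S_{i,\rho_j})<\varepsilon$ and $\beta(S_{i,\rho_j})\to\delta_i$. Let $\sigma_j$ be the largest $\sigma<\rho_j$ with $\beta(S_{i,\sigma})=\varepsilon$; it exists by continuity. Along a subsequence,
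$$S_{i,\sigma_j}\to F_i\in\operatorname{Tan}(\theta_i),\qquad \rho_j/\sigma_j\to R_i\in[1,\infty].$$
Then $\beta(F_i)=\varepsilon$, and $\beta(F_i/R)\le\varepsilon$ for $1\le R<R_i$. If $R_i$ is finite, then also $\beta(F_i/R_i)=\delta_i$.

Finally let $F_i\to F$ and $R_i\to R_\infty$ along a subsequence. The set $F$ is balanced, and $\beta(F)=\varepsilon$. If $R_\infty<\infty$, then $\beta(F/R_\infty)=0$, so $F$ is a subspace. If $R_\infty=\infty$, then $\beta(F/R)\le\varepsilon_0$ for all $R\ge1$, so $F$ is a subspace by Theorem 5.3. Both cases contradict $\beta(F)=\varepsilon$. □

6.6. PROOF OF THEOREM 3.2. By uniform integrability, (iii) implies (i) and (iv) implies (ii). Lemma 3.1 shows that (i) implies (ii). Theorem 3.3, applied for every $\varepsilon>0$, shows that (ii) implies (v).

Assume (v). The limit points of the bounded continuous function $\sigma\mapsto w(\Theta_{\theta,\sigma})$ at $0$ form an interval. They are also the dimensions of the tangent sets. So there is only one such dimension, $D(\theta)$. For a subspace $F$ of this dimension, $|p_F(Z)|^2=2\phi_F(Z)$ has the law $\chi^2_{D(\theta)}$. Lemma 2.5 and compactness of $\mathscr K$ now give (i)–(iv) with the stated limits. □

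6.7. PROOF OF COROLLARY 4.1. The restriction $\mu$ of $\mathscr H^D$ to $\Theta$ is doubling, so $\mu(N)=0$. By Theorem 3.2, each of the convergence sets agrees up to a null set with the Borel set $E$ of points satisfying (v).

By Ahlfors regularity, the tangent sets at $\theta$ are, up to the linear map $I(\theta)^{1/2}$, exactly the supports of the weak limits of the rescaled measures $\sigma^{-D}\mu(\theta+\sigma\,\cdot)$. These limits are again regular of dimension $D$. A tangent set which is a subspace therefore has dimension $D$. This proves (i) and identifies the limits.

Let $D$ be an integer. We use the Marstrand–Mattila criterion (Mattila, 1995, Theorem 16.2). It states that a Borel set $E$ of finite $\mathscr H^D$-measure is rectifiable if the following holds for almost every $\theta\in E$ and every $\eta>0$. There is $\lambda>0$ such that, for all small $\rho$, some affine $D$-plane $V$ through $\theta$ satisfies
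$$\mathscr H^D(E\cap B(x,\eta\rho))\ge\lambda\rho^D\qquad\text{for }x\in V\cap B(\theta,\rho),$$
$$\mathscr H^D\{y\in E\cap B(\theta,\rho):\operatorname{dist}(y,V)>\eta\rho\}<\eta\rho^D.$$
Let $\theta\in E$ be a $\mu$-density point of $E$. By (v), for small $\rho$ there is a $D$-plane $V$ through $\theta$ such that, within $B(\theta,\rho)$, each of $\Theta$ and $V$ lies within $\eta\rho/2$ of the other. The second requirement follows at once. The first follows from Ahlfors regularity and $\mu(B(\theta,(1+\eta)\rho)\setminus E)=o(\rho^D)$. So $E$ is rectifiable.

Conversely, at almost every point of a rectifiable Borel subset of $\Theta$, all the weak limits above are multiples of $\mathscr H^D$ on one $D$-dimensional subspace (Mattila, 1995, Theorem 16.5, together with the density theorem). Such a point belongs to $E$. □
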